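\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MI}{\mathrm{I}}

\begin{document}

\title{A Short Proof of the Regret Bound for Multi-Fidelity Bayesian Optimization of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MF-UCB-PNE policy of Zhang, Simeone, and Poor searches for an approximate pure Nash equilibrium of a black-box game using queries of varying cost and fidelity. Its regret analysis imports three results, among them a self-normalized concentration theorem in a reproducing kernel Hilbert space. This paper gives a short proof that imports none of them. Bessel's inequality bounds the estimation error by a difference of two sums of squares. Up to the information gain, the same difference is a log-likelihood ratio, which Ville's inequality controls. The regret bound then follows from the chain rule for mutual information. We also show that the theorem is false as printed, and we prove it with two corrections. The regret must be measured at the profiles that the policy reports, since at the profiles that it evaluates the regret can be linear. Moreover, the constants must be changed for very small and very large noise. For noise variances between $1/8$ and $3/2$, we recover the original bound with the original constants and probability.
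\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and Motivation}
\IEEEPARstart{A}{controller} that configures several self-interested applications needs a joint configuration that none of them has much reason to abandon. When the utilities are unknown, it must pay to measure them, and it may be able to pay less for rougher measurements. Zhang, Simeone, and Poor \cite{zsp} proposed the policy MF-UCB-PNE for this problem. Their main theorem bounds its regret by the square root of the query budget times an information-gain factor.

The proof in \cite{zsp} rests on a uniform confidence bound \cite[Theorem~2]{cg}, a coverage lemma for the players' incentives to deviate \cite[Lemma~1]{tay}, and a bound on summed posterior deviations \cite[Lemma~4]{cg}. Most of the difficulty lies in the first of these. That result also assumes noise that is centered given the past, which is not true of the persistent errors of a low-fidelity simulator. Our aim is a proof that includes all of this work and can still be read in about a page.

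\subsection{Related Work}
The argument draws on four lines of research, which we review in turn.

\emph{Equilibria of black-box games}: The evaluation rule of MF-UCB-PNE comes from Tay \emph{et al.} \cite{tay}. So do the convention of scoring the reported profile and the optimism argument in Step~2 of our proof. Another single-fidelity method is given in \cite{han}. We know of no analysis of MF-UCB-PNE other than \cite{zsp}.

\emph{Information-gain accounting}: Srinivas \emph{et al.} \cite{srinivas} bounded sums of posterior variances by mutual information, and Song \emph{et al.} \cite{song} charged the cost of low-fidelity queries to the information they yield. Steps~3 and~1 of our proof use these ideas, respectively. We keep the division of the regret into exploration and evaluation terms from \cite{song,zsp}.

\emph{Sequential confidence bounds}: The standard kernel bounds \cite{ay,cg} go through self-normalized martingales. Likelihood-ratio confidence sequences \cite{robbins} were applied to Gaussian processes (GPs) in \cite{nr}. For independent noise, the radius in our Lemma~\ref{lem:conf} is known. Flynn and Reeb \cite{fr} obtain it by evaluating a Gaussian mixture integral, rearranging the result into an ellipsoid in function space, and optimizing over the ellipsoid. Kirschner \emph{et al.} \cite{kirschner} give the shortest derivation we know, by comparing prior and posterior densities in finite dimension, and cover kernels in a remark. Maran and Szepesv\'ari \cite[Lemma~C.2]{ms} verify a self-normalized supermartingale directly, using rank-one updates of an inverse and a determinant. The information gain cannot be removed from the radius in general \cite{hs}.

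\emph{Deterministic error bounds}: Inequality \eqref{eq:bessel} below is a version of the interpolation bound of Golomb and Weinberger \cite{gw}. Lahr \emph{et al.} \cite[Lemma~1]{lahr} derive its form for correlated noise by solving a constrained optimization problem.

\subsection{Main Contributions}
This paper makes the following contributions.
\begin{itemize}
\item We prove the confidence bound by observing that the slack in Bessel's inequality is the quantity controlled by a likelihood ratio. The proof needs no mixture integral, determinant identity, covariance operator, or reduction to finite dimension. Correlated low-fidelity errors require no extra step.
\item We deduce the regret bound in three short steps. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}. Besides Gaussian conditioning and basic properties of mutual information, it uses only the inequalities of Bessel, Cauchy--Schwarz, and Ville.
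\item We show that \cite[Theorem~1]{zsp} cannot be proved exactly as printed. Our theorem scores reported rather than evaluated profiles, and it changes the constants when the noise variance is outside $[1/8,3/2]$. Counterexamples show that both kinds of correction are needed.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:problem} describes the game, and Sec.~\ref{sec:policy} recalls the policy. Sec.~\ref{sec:theory} states the guarantees, Sec.~\ref{sec:examples} presents the counterexamples, and Sec.~\ref{sec:conclusion} concludes. Proofs are collected in the Appendix.

\section{Problem Statement}\label{sec:problem}

\subsection{Setting}
There are $N$ players, and an action profile is a point $\x=(\x_n,\x_{-n})$ of $\X=\prod_n\X_n\subset\mathbb{R}^d$. Player $n$ has an unknown utility $u_n:\X\to\mathbb{R}$ and the \emph{dissatisfaction}
\begin{equation}
f_n(\x)=\max_{\x_n'\in\X_n}u_n(\x_n',\x_{-n})-u_n(\x).
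\end{equation}
Write $F(\x)=\max_n f_n(\x)$ and $\epsilon^*=\inf_{\x}F(\x)$, and let $C>0$ be an upper bound on $F$. The pure Nash equilibria (PNEs) are the zeros of $F$. As in \cite{zsp}, the maxima and minima in the definitions of the game and of the policy are taken to be attained.

\subsection{Optimization}
Each utility has versions $u_n^{(1)},\dots,u_n^{(M)}=u_n$, with query costs $0<\lambda^{(1)}\le\dots\le\lambda^{(M)}=1$. In each round, the optimizer uses its past observations to choose a profile $\x$ and a fidelity $m_n$ for each player. It pays $\sum_n\lambda^{(m_n)}$ and observes each $u_n^{(m_n)}(\x)$ plus independent $\mathcal{N}(0,\sigma^2)$ noise, where $\sigma>0$. The total cost may not exceed a budget $\Lambda\ge N$. We call a pair $a=(\x,m)$ a \emph{query}.

\section{The MF-UCB-PNE Policy}\label{sec:policy}
The policy runs in episodes $j=1,\dots,J$, until less than $N$ of the budget remains. Episode $j$ consists of a possibly empty exploration phase, of cost $\Lambda_{\mathcal{L}_j}$, and one evaluation round at fidelity $M$ for all players, of cost $N$. Let $T_j$ be the number of rounds in the first $j$ episodes.

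\subsection{Multiple-Output Gaussian Process}\label{ssec:gp}
The \emph{surrogate} models the players' multi-fidelity utilities as independent zero-mean GPs with a common kernel $k(a,a')$. As for the kernels in \cite{zsp}, the prior variance at fidelity $M$ is at most $1$. We write
\begin{equation}\label{eq:split}
u_n^{(m)}(\x)=g_n(\x,m)+q_n(\x,m),\quad q_n(\x,M)=0,
\end{equation}
where, under the surrogate, the \emph{signal} $g_n$ and the \emph{residual} $q_n$ are independent zero-mean GPs with kernels $k_g$ and $k_q$, and $k=k_g+k_q$. This notation covers two ways of linking the lower fidelities to the true utility.
\begin{itemize}
\item \emph{Auto-regressive fidelities}: In the model of \cite[Eq.~(20)]{zsp}, $u_n^{(m)}$ equals $\rho^{(m)}u_n^{(m+1)}$ plus $\sqrt{1-(\rho^{(m)})^2}$ times an independent GP. Then $g_n(\x,m)=\rho^{(m)}\cdots\rho^{(M-1)}u_n(\x)$, and $q_n$ collects the other terms.
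\item \emph{Deterministic fidelities}: If every fidelity is a fixed unknown function, take $q_n=0$ and $k_g=k$. Here $k$ can be any multiple-output kernel.
\end{itemize}

Posterior moments and mutual informations are always computed under the surrogate, with the realized queries treated as fixed. The \emph{maximal information gain} is
\begin{equation}\label{eq:gamma}
\gamma_j=\sup_{a_1,\dots,a_{T_j}}\MI(y_1,\dots,y_{T_j};g_n),
\end{equation}
where $y_i$ is the noisy observation at $a_i$. It is nondecreasing in $j$ and is the same for all players. For auto-regressive fidelities, it measures the information about the true utilities at the queried profiles, as in \cite{zsp}. For deterministic fidelities, its chain-rule increments are given by \cite[Eq.~(25)]{zsp}.

\subsection{Exploration Phase}
Each exploration round uses a fidelity below $M$ for some player. A proposed round is carried out only if the information per unit cost of the current phase, including that round, is at least $1/\sqrt{\Lambda_j^{\mathrm{tot}}}$. Here $\Lambda_j^{\mathrm{tot}}\le\Lambda$ is the budget left at the start of the episode \cite[Eq.~(31)]{zsp}. The information in this test concerns values of $u_n$, which are determined by $g_n$. Hence
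\begin{equation}\label{eq:explore}
\Lambda_{\mathcal{L}_j}\le\sqrt{\Lambda}\sum_{n=1}^N\MI(\y_{n,j};g_n\mid\mathcal{D}_{n,j}),
\end{equation}
where $\y_{n,j}$ denotes the observations of player $n$ in the phase and $\mathcal{D}_{n,j}$ the earlier ones. We use no other property of the selection and stopping rules.

\subsection{Evaluation Phase}
Let $\mu_{n,j}(\x)$ and $\sigma_{n,j}(\x)$ be the posterior mean and standard deviation of $u_n(\x)$ after the exploration phase of episode $j$. Given a scale $\beta_j>0$, set $\hat u_{n,j}=\mu_{n,j}+\beta_j\sigma_{n,j}$ and $\check u_{n,j}=\mu_{n,j}-\beta_j\sigma_{n,j}$, and define
\begin{align}
\hat f_{n,j}(\x)&=\max_{\x_n'}\hat u_{n,j}(\x_n',\x_{-n})-\check u_{n,j}(\x),\\
\check f_{n,j}(\x)&=\max_{\x_n'}\check u_{n,j}(\x_n',\x_{-n})-\hat u_{n,j}(\x).
\end{align}
The policy then selects three profiles.
\begin{enumerate}
\item The \emph{reported profile} $\tilde\x_j$ minimizes $\max_n\check f_{n,j}$.
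\item Let $n_j$ maximize $\hat f_{n,j}(\tilde\x_j)$. The \emph{exploring profile} $\x_j'$ maximizes $\hat u_{n_j,j}$ over the actions of player $n_j$, with the other actions as in $\tilde\x_j$.
\item The \emph{evaluated profile} $\x_j$ is whichever of $\tilde\x_j$ and $\x_j'$ has the larger value of $\max_n\sigma_{n,j}$. It is queried at fidelity $M$ for all players.
\end{enumerate}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Technical Assumptions}
\begin{definition}[Regret]
The regret of the reported profiles is
\begin{equation}\label{eq:regret}
R(\Lambda)=\sum_{j=1}^J\bigg[\Big(1-\frac{\epsilon^*}{C}\Big)\frac{\Lambda_{\mathcal{L}_j}}{N}+\frac{F(\tilde\x_j)-\epsilon^*}{C}\bigg].
\end{equation}
The regret $R^{\mathrm{ev}}(\Lambda)$ of the evaluated profiles is the same sum with $\x_j$ in place of $\tilde\x_j$.
\end{definition}

The sum of episode regrets in \cite[Definition~2]{zsp} is $R^{\mathrm{ev}}(\Lambda)$. That sum does not charge for the unspent budget. Charging for it, as in \cite[Eq.~(16)]{zsp}, adds less than $1$ to either regret.

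\begin{assumption}[Regularity]\label{as:rkhs}
Each true signal $g_n$ is a fixed element of the reproducing kernel Hilbert space (RKHS) $\mathcal{H}$ of $k_g$, with $\|g_n\|_{\mathcal{H}}\le B$. The residuals $q_n$, if present, are drawn from $\mathcal{GP}(0,k_q)$, independently of each other and of the noise.
\end{assumption}

For auto-regressive fidelities, $\|g_n\|_{\mathcal{H}}$ is the norm of $u_n$ in the RKHS of the top-fidelity kernel, so the norm condition is exactly \cite[Assumptions~1 and~2]{zsp}. For deterministic fidelities, it is the same condition in the RKHS of the multiple-output kernel.

\subsection{Regret Analysis}
The only probabilistic step is the following lemma.

\begin{lemma}[Uniform Confidence]\label{lem:conf}
Let Assumption~\ref{as:rkhs} hold, and fix a player $n$ and $\delta\in(0,1)$. Let $\mu_t(\x)$ and $\sigma_t(\x)$ be the posterior mean and standard deviation of $u_n(\x)$ given the player's first $t$ observations, and let $I_t=\MI(y_1,\dots,y_t;g_n)$. With probability at least $1-\delta$, for all $t$ and $\x$,
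\begin{equation}
|u_n(\x)-\mu_t(\x)|\le\sigma_t(\x)\sqrt{B^2+2I_t+2\ln(1/\delta)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}[Regret Bound]\label{thm:main}
Let Assumption~\ref{as:rkhs} hold, let $\delta\in(0,1/N)$, and run MF-UCB-PNE with nondecreasing scales satisfying
\begin{equation}\label{eq:beta}
\beta_j^2\ge B^2+2\gamma_j+2\ln(1/\delta).
\end{equation}
Put $c_\sigma=2/\ln(1+\sigma^{-2})$. With probability at least $1-N\delta$,
\begin{equation}\label{eq:main}
R(\Lambda)\le\Big(1-\frac{\epsilon^*}{C}\Big)\sqrt{\Lambda}\,\gamma_J+\frac{4\beta_J}{C}\sqrt{c_\sigma J\gamma_J}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

To compare with \cite[Theorem~1]{zsp}, recall that it uses
\begin{equation}\label{eq:oldbeta}
\beta_j=B+4\sigma\sqrt{1+\gamma_j+\ln(1/\delta)}
\end{equation}
and asserts, with the same probability, the upper bound
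\begin{equation}\label{eq:old}
\Big(1-\frac{\epsilon^*}{C}\Big)\sqrt{\Lambda}\,\gamma_J+\frac{4\beta_J}{C}\sqrt{4(J+2)\gamma_J}.
\end{equation}
The scale \eqref{eq:oldbeta} satisfies \eqref{eq:beta} whenever $16\sigma^2\ge2$. Also, $c_\sigma\le2/\ln(5/3)<4$ whenever $\sigma^2\le3/2$. Thus, for $1/8\le\sigma^2\le3/2$, Theorem~\ref{thm:main} bounds $R(\Lambda)$ by \eqref{eq:old} for the unmodified policy. At every other noise level, it gives the same dependence on $\Lambda$, $J$, and $\gamma_J$.

\begin{corollary}[No Regret]\label{cor:noregret}
In Theorem~\ref{thm:main}, suppose that $\X$ is bounded, that $k$ is the auto-regressive kernel built from radial basis function (RBF) kernels, and that $\beta_j=\mathcal{O}(\sqrt{1+\gamma_j})$. Then the right-hand side of \eqref{eq:main} is $\mathcal{O}(\sqrt{\Lambda}\,(\ln\Lambda)^{d+1})=o(\Lambda)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:corollary}.
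\end{proof}

\section{Counterexamples}\label{sec:examples}
This section explains why Theorem~\ref{thm:main} differs from the printed statement. It is not used in the proof. All examples satisfy Assumption~\ref{as:rkhs}, use the scale \eqref{eq:oldbeta}, and have $M=1$. Hence they do not depend on how lower fidelities are modeled.

\subsection{Scoring the Evaluated Profiles}
Step (58b) of \cite{zsp} treats $\x_j$ as a minimizer of $\max_n\check f_{n,j}$, but only $\tilde\x_j$ is known to be one. This gap cannot be closed. Consider two players with binary actions and the utilities $(u_1,u_2)$ given by
\begin{equation}\label{eq:game}
\begin{array}{c|cc}
 & x_2=0 & x_2=1\\ \hline
x_1=0 & (0,2) & (2,0)\\
x_1=1 & (1,0) & (0,2)
\end{array}
\end{equation}
Here $F=\epsilon^*=1$ at $\x^*=(0,0)$, and $F=2$ elsewhere. Even when the policy reports $\x^*$, it keeps evaluating the profitable deviation from it.

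\begin{proposition}[Linear Regret]\label{prop:linear}
Take the game \eqref{eq:game} with an RBF kernel, $\sigma=1$, $C=2$, $\delta=1/8$, and $\Lambda=2J$. As $J\to\infty$, the bound \eqref{eq:old} is $\mathcal{O}(\sqrt{J}\ln J)$, whereas $R^{\mathrm{ev}}(\Lambda)\ge J/4-\mathcal{O}(1)$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

\subsection{Very Small and Very Large Noise}
The constants imported from \cite{cg} refer to a regularization parameter close to $1$, while the posterior of MF-UCB-PNE uses $\sigma^2$. The mismatch matters at both extremes.

\begin{proposition}[Dependence on the Noise]\label{prop:noise}
For arbitrarily small $\sigma$, and also for arbitrarily large $\sigma$, there are one-player instances in which $R(\Lambda)=R^{\mathrm{ev}}(\Lambda)$ exceeds \eqref{eq:old} with probability greater than $\delta$.
\end{proposition}
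\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

Some restriction on $\sigma$ is therefore needed for \eqref{eq:oldbeta} and \eqref{eq:old}. We do not claim that the endpoints $1/8$ and $3/2$ are optimal.

\section{Conclusion}\label{sec:conclusion}
Once the reported profiles are scored and the constants are matched to the noise, the regret bound of MF-UCB-PNE follows from an orthogonal expansion, a likelihood ratio, and the chain rule. The proof uses the exploration phase only through \eqref{eq:explore}, so it applies to any exploration rule with that property. Like the original bound, it limits the cost of low-fidelity queries without quantifying their benefit. Doing so is a natural next question.

\appendix

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:lemma}
Drop the index $n$, and condition on the other players' residuals and noise and on any randomness used to break ties. Each query $a_i$ is then a function of $y_1,\dots,y_{i-1}$, so its choice reveals nothing further, and conditional laws given the past are those for fixed queries.

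Given the past, $y_i$ is Gaussian both under the true model, where $g$ is fixed, and under the surrogate, where $g$ is random. Let $s_i$ and $v_i$ be the respective standard deviations, both at least $\sigma$. Define the standardized prediction errors
\[
\xi_i=\frac{y_i-\mathbb{E}_{\mathrm{true}}[y_i\mid y_{<i}]}{s_i},\quad
w_i=\frac{y_i-\mathbb{E}_{\mathrm{sur}}[y_i\mid y_{<i}]}{v_i}.
\]
Since $\MI(y_i;g\mid y_{<i})=\ln(v_i/s_i)$, we have $I_t=\sum_{i\le t}\ln(v_i/s_i)$.

\emph{Likelihood ratio}: The surrogate conditional density of $y_i$ divided by the true one is $(s_i/v_i)e^{(\xi_i^2-w_i^2)/2}$. Under the true model, this ratio has conditional mean $1$. The product of the first $t$ ratios, held constant after the policy stops, is therefore a nonnegative martingale starting at $1$. Ville's inequality \cite{ville} states that such a martingale ever reaches $1/\delta$ with probability at most $\delta$. So, with probability at least $1-\delta$, for all $t$,
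\begin{equation}\label{eq:ville}
\sum_{i\le t}(\xi_i^2-w_i^2)\le2I_t+2\ln(1/\delta).
\end{equation}

\emph{Orthogonal expansion}: Now fix a realization, a time $t$, and a profile $\x$. Let $\mathbf{c}_1,\dots,\mathbf{c}_t\in\mathbb{R}^t$ be the rows of the lower-triangular Cholesky factor of the error covariance $[k_q(a_i,a_l)]_{i,l\le t}+\sigma^2\mathbf{I}$. This factor expresses the errors through their standardized prediction errors: $y_i-g(a_i)=\langle\mathbf{c}_i,\boldsymbol{\xi}\rangle$, where $\boldsymbol{\xi}=(\xi_1,\dots,\xi_t)$. In $\mathcal{H}\oplus\mathbb{R}^t$, put
\[
\theta=(g,\boldsymbol{\xi}),\quad
\phi_i=(k_g(\cdot,a_i),\mathbf{c}_i),\quad
\phi=(k_g(\cdot,(\x,M)),\mathbf{0}).
\]
Then $\langle\theta,\phi_i\rangle=y_i$ and $\langle\theta,\phi\rangle=u(\x)$. Moreover, the Gram matrix of $\phi_1,\dots,\phi_t,\phi$ is the surrogate covariance matrix of $y_1,\dots,y_t,u(\x)$. Gram--Schmidt orthogonalization of these vectors therefore uses the same coefficients as successive Gaussian conditioning under the surrogate. It yields orthonormal vectors whose inner products with $\theta$ are $w_1,\dots,w_t$ and $(u(\x)-\mu_t(\x))/\sigma_t(\x)$. By Bessel's inequality,
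\begin{equation}\label{eq:bessel}
\sum_{i\le t}w_i^2+\frac{(u(\x)-\mu_t(\x))^2}{\sigma_t(\x)^2}\le\|\theta\|^2\le B^2+\sum_{i\le t}\xi_i^2.
\end{equation}
Adding \eqref{eq:ville} and \eqref{eq:bessel} proves the claim when $\sigma_t(\x)>0$. If $\sigma_t(\x)=0$, the last Gram--Schmidt residual is zero, and so is its inner product $u(\x)-\mu_t(\x)$ with $\theta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\emph{Step 1: Exploration cost}: For each player, the informations in \eqref{eq:explore} are distinct terms in the chain-rule expansion of the information in all $T_J$ observations. The other terms are nonnegative, so
\begin{equation}\label{eq:step1}
\sum_j\Lambda_{\mathcal{L}_j}\le N\sqrt{\Lambda}\,\gamma_J.
\end{equation}

\emph{Step 2: One report}: Apply Lemma~\ref{lem:conf} to each player, at the times $t=T_j-1$, where $I_t\le\gamma_j$. By \eqref{eq:beta} and a union bound, with probability at least $1-N\delta$ we have $\check u_{n,j}\le u_n\le\hat u_{n,j}$ for all $n$ and $j$. On this event $\check f_{n,j}\le f_n\le\hat f_{n,j}$, and the choices of $n_j$, $\x_j'$, and $\tilde\x_j$ give
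\begin{align}
F(\tilde\x_j)&\le\hat f_{n_j,j}(\tilde\x_j)=\hat u_{n_j,j}(\x_j')-\check u_{n_j,j}(\tilde\x_j),\label{eq:upper}\\
\epsilon^*&\ge\max_n\check f_{n,j}(\tilde\x_j)\ge\check u_{n_j,j}(\x_j')-\hat u_{n_j,j}(\tilde\x_j).
\end{align}
Subtracting, and using the choice of $\x_j$, we obtain
\begin{align}
F(\tilde\x_j)-\epsilon^*&\le2\beta_j\big(\sigma_{n_j,j}(\x_j')+\sigma_{n_j,j}(\tilde\x_j)\big)\nonumber\\
&\le4\beta_J\max_n\sigma_{n,j}(\x_j).\label{eq:step2}
\end{align}

\emph{Step 3: Summation}: Let $\bar\sigma_j\le1$ be the posterior standard deviation of $u_n(\x_j)$ given only the $j-1$ earlier evaluation rounds. It does not depend on $n$, because the players share the kernel and these queries. Discarding observations cannot reduce a Gaussian conditional variance, so $\max_n\sigma_{n,j}(\x_j)\le\bar\sigma_j$. By concavity, $v\le\frac{c_\sigma}{2}\ln(1+v/\sigma^2)$ for $v\in[0,1]$. Hence
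\begin{equation}
\sum_j\bar\sigma_j^2\le c_\sigma\sum_j\frac12\ln\Big(1+\frac{\bar\sigma_j^2}{\sigma^2}\Big)\le c_\sigma\gamma_J,
\end{equation}
since the second sum is, by the chain rule, the information in the $J\le T_J$ evaluation rounds. The Cauchy--Schwarz inequality gives $\sum_j\bar\sigma_j\le\sqrt{c_\sigma J\gamma_J}$. Substituting this, \eqref{eq:step1}, and \eqref{eq:step2} into \eqref{eq:regret} proves \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:noregret}}\label{app:corollary}
We use \cite[Theorem~5]{srinivas}: for a GP with an RBF kernel on a cube in $\mathbb{R}^d$, any $T$ observations with independent Gaussian noise of fixed variance carry information $\mathcal{O}((\ln T)^{d+1})$.

Unrolling the auto-regression gives $u^{(m)}=\sum_{l=1}^Mb_{m,l}h_l$ under the surrogate, where the $h_l$ are independent RBF processes and $\sum_lb_{m,l}^2=1$. An observation at $(\x,m)$ can thus be generated as $\sum_lb_{m,l}(h_l(\x)+z_l)$, with independent $z_l\sim\mathcal{N}(0,\sigma^2)$. By data processing, $\gamma_J$ is at most the sum of $M$ single-fidelity information gains, so $\gamma_J=\mathcal{O}((\ln T_J)^{d+1})$. The claim follows because $J\le T_J\le\Lambda/(N\lambda^{(1)})$.\hfill$\square$

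\subsection{Proofs of Propositions~\ref{prop:linear} and~\ref{prop:noise}}\label{app:examples}
Since $M=1$, there is no exploration. The kernel matrix of $J$ queries has rank at most $|\X|$ and eigenvalues at most $J$, so $\gamma_J\le\frac{|\X|}{2}\ln(1+J/\sigma^2)$. This gives all the stated orders of \eqref{eq:old}. Within an episode $j$, let $\nu(\x)$ count the earlier evaluations of $\x$, and write $\sigma_j$ for $\sigma_{n,j}$, which is now the same for all players.

\emph{Linear regret}: The RBF kernel matrix $\mathbf{K}$ of the four profiles is invertible, so Assumption~\ref{as:rkhs} holds for some $B$. Let $b$ be the largest eigenvalue of $\mathbf{K}^{-1}$. The posterior covariance is $(\mathbf{K}^{-1}+\operatorname{diag}\nu)^{-1}$, and
\[
\frac{1}{b+\nu(\x)}\le\sigma_j(\x)^2\le\frac{1}{1+\nu(\x)},
\]
where the upper bound follows by keeping only the observations at $\x$. Work on the event of Step~2, which has probability at least $3/4$. Suppose that $\x^*$ is evaluated $S\ge1$ times in total, and consider the last such episode, so that $S=1+\nu(\x^*)$.

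If $\tilde\x_j\ne\x_j'$, then the other candidate $\x\neq\x^*$ has $\sigma_j(\x)\le\sigma_j(\x^*)$. Hence $S\le b+\nu(\x)\le b+J-S$. If $\tilde\x_j=\x_j'=\x^*$, then \eqref{eq:upper} gives $1\le2\beta_j\sigma_j(\x^*)$, so $S\le4\beta_J^2=\mathcal{O}(\ln J)$. For large $J$, we therefore have $S\le(J+b)/2$, which also holds if $S=0$. It follows that $R^{\mathrm{ev}}(\Lambda)=(J-S)/2\ge(J-b)/4$.\hfill$\square$

For Proposition~\ref{prop:noise}, take $N=1$, $\X=\{0,1\}$, the identity kernel matrix, $B=C=1$, $\Lambda=J$, $u(0)=0$, and $u(1)=\Delta\in(0,1]$. With ties broken toward $0$, the reported and evaluated actions coincide and maximize $\hat u_j$. The regret $R$ is $\Delta$ times the number of evaluations of $0$. The posterior mean at $x$ is the sum of the observations there divided by $\sigma^2+\nu(x)$, and $\sigma_j(x)^2=\sigma^2/(\sigma^2+\nu(x))$.

\emph{Small noise}: Let $\Delta=\sigma\to0$ and $J=\lceil\sigma^{-3}\rceil$. Draw an infinite noise sequence for each action in advance. Consider the event that the first noise value at $1$ is at most $-9\sigma$ and all running averages of the noise at $0$ are at least $-\sigma$. Its probability $p$ does not depend on $\sigma$. Also $p>0$, since a Gaussian random walk with positive drift stays nonnegative with positive probability. Fix $\delta<p$. For small $\sigma$ we have $\beta_J\le2$. On the event, once action $1$ has been evaluated,
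\[
\hat u_j(1)\le\frac{-8\sigma}{1+\sigma^2}+2\sigma<-\sigma\le\hat u_j(0),
\]
so it is never evaluated again. Thus $R\ge\sigma(J-1)=\Omega(\sigma^{-2})$, whereas \eqref{eq:old} is $\mathcal{O}(\sigma^{-3/2}\ln(1/\sigma))$.

\emph{Large noise}: Let $\Delta=1$, $\delta=1/4$, and $J=\sigma^4$, with $\sigma\to\infty$ through the integers. The square root in Lemma~\ref{lem:conf} is at most $\beta_j/2$. So, with probability at least $3/4$, every episode that evaluates action $1$ satisfies
\[
\tfrac12\beta_j\sigma_j(0)\le\hat u_j(0)\le\hat u_j(1)\le1+\tfrac32\beta_j\sigma_j(1).
\]
Since $\beta_j\sigma_j(0)\ge4\sigma^2/\sqrt{\sigma^2+J}\ge8/3$, this implies $\sigma_j(0)\le12\sigma_j(1)$, and hence $\nu(1)\le144(\sigma^2+\nu(0))$. The last such episode gives $J-R-1\le144(\sigma^2+R)$; if there is none, then $R=J$. Thus $R=\Omega(\sigma^4)$, whereas \eqref{eq:old} is $\mathcal{O}(\sigma^3\ln\sigma)$.\hfill$\square$

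\end{document}
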